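# Only Close Calls Count: Budget-Free Generalization Bounds for Comparison-Based Post-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparison-based optimizer sees its training set only through the outcomes of comparisons. Labiad et al. used this to bound the generalization gap of their post-training method BBoxER by $O(\sqrt{b/s})$ after $b$ binary comparisons on $s$ examples. We show that the budget $b$ can be replaced by $\sum_i \exp(-s\Delta_i^2/4)$, where $\Delta_i$ is the observed difference of empirical losses in the $i$-th comparison. A comparison decided by a few multiples of $1/\sqrt s$ is therefore almost free, however much the run has already overfitted. The algorithm is unchanged: comparisons are exact, there is no holdout set, and the seed may be public. The bound belongs to a family indexed by a margin scale, and each member is tight up to a universal constant. We also characterize the functions of the margin that can serve as the price of a comparison: they are exactly those that decay no faster than some Gaussian.

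## 1 Introduction

Black-box optimization (BBO) can adapt a trained language model without gradients. In the BBoxER framework of Labiad et al. [1], the optimizer proposes modifications of the model and is told only which ones do better on a dataset of size $s$. If step $i$ has $k_i$ possible outcomes, a run has at most $\prod_i k_i$ possible results. Their main theorem is the resulting union bound,

$$\Pr\big(|\widehat L(\widehat x)-L(\widehat x)|>\epsilon\big)\le \Big(\prod_{i=1}^b k_i\Big)\,\delta_{1,\epsilon},\tag{1}$$

where $\delta_{1,\epsilon}$ bounds the same probability for one fixed model. With Hoeffding's inequality, this permits about $s\epsilon^2$ comparisons.

Bound (1) charges as much for rejecting a broken model as for choosing between two nearly indistinguishable ones. One expects the first decision to be harmless. The difficulty is that its margin is measured on data that the optimizer has already used. After $K$ close calls, empirical losses can be biased by order $\sqrt{K/s}$. A comparison may then look highly significant and still be wrong about the population.

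We show that such comparisons are nevertheless cheap. The relevant yardstick for a margin remains $1/\sqrt s$, the noise level of a single non-adaptive evaluation.

**Our contributions.**

- **A budget-free bound.** We give each step a price computed from its observed margins, and bound the gap in terms of the total price (Theorem 1). The theorem contains (1), and the bound given by any prefix code for the outcomes, as special cases. It covers pairwise comparisons, majority votes and selection in populations.
- **Tightness at every scale.** For each $m\le s$, the gap is $O(\sqrt{(1+W_m)/m})$, where $W_m$ is a soft count of the comparisons decided by at most about $\sqrt m$ examples. This is optimal up to a constant throughout its nontrivial range (Theorem 2).
- **A characterization of valid prices.** A bounded decreasing function of the standardized margin yields a bound of this form if and only if it dominates a Gaussian (Theorem 3).

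## 2 Background and Related Work

**Exact feedback.** The general tool for noise-free reuse of data is description length (Dwork et al. [2]), of which (1) is an instance. When successes are rare, it suffices to encode their positions. This underlies SparseValidate [2] and the Ladder of Blum and Hardt [3]. Mania et al. [4] sharpen the union bound for similar models. These bounds do not use the observed margins. In the worst case no deterministic mechanism survives more than $O(s\log s)$ adaptive queries (Cohen et al. [5]), and overfitting from one-bit feedback is seen in practice [6].

**Noisy feedback.** Secret noise permits a budget quadratic in $s$ (Bassily et al. [7]). Gribelyuk et al. [8] recently obtained the near-optimal sample size $\tilde O(\sqrt b/\epsilon+1/\epsilon^2)$. Rogers et al. [9] obtain instance-specific intervals by checking guesses against a holdout set. These methods change the evaluator, so they give no guarantee for a run with exact comparisons on the whole dataset. We do not improve their worst-case rates.

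**Margins.** The closest idea comes from differential privacy, where a query far from its decision boundary costs little. It appears in propose-test-release [10], the between-thresholds test [11], PATE [12] and target charging [13]. There, close calls must be answered with noise or refused. Here they are answered exactly. Locally simultaneous inference [14] also discards implausible selections, but it judges plausibility with a simultaneous confidence region. To our knowledge, no earlier bound for exact adaptive comparisons discounts margins at the non-adaptive noise level.

**Techniques.** Our proof predicts outcomes with an exponentially tilted distribution. This is the multiplicative-weights idea of Kivinen and Warmuth [15] and Hardt and Rothblum [16], used here only in the analysis. Reweighting is also central to [8]. The change of measure by Hölder's inequality is as in [17]. Averaging over subsets of the sample goes back to Hoeffding [18] and is used for generalization bounds in [19]. Theorem 2 adapts the boosting attack of [3].

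## 3 Methods: Pricing the Steps of a Run

### 3.1 The retrofitting framework

**Notation.** The dataset $D=(z_1,\dots,z_s)$ consists of independent draws from a distribution $P$. A parameter $x$ has loss $\ell(x,z)\in[0,1]$, true loss $L(x)$ and empirical loss $\widehat L(x)$. Its gap is
$$\Gamma(x)=|\widehat L(x)-L(x)|.$$
We write $Qf$ for the mean of $f$ under a distribution $Q$. All functions are measurable.

**Runs.** As in [1], we fix the optimizer and its seed. Given the outcomes so far, the optimizer either performs another step or stops and recommends $\widehat x$. A step has finitely many outcomes, and its outcome is a function of $D$. The sequence $c(D)$ of outcomes is the *trace*. There are at most $b$ steps and at most $b$ proposed models $x_i$, where $b$ is any finite number.

Two kinds of step have margins. In both, ties are broken arbitrarily.

- A *comparison* is specified by a function $f$ with values in $[-1,1]$ and a threshold $\theta$. It returns the sign of
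$$T=\sum_{j=1}^s f(z_j)-\theta .$$
To compare two models, take $f=\ell(x,\cdot)-\ell(x',\cdot)$ and $\theta=0$. Then $T=s\Delta$, where $\Delta$ is the difference of empirical losses. A majority vote has $f\in\{-1,1\}$.
- A *selection* among models $x^1,\dots,x^k$ returns an index $o$ minimizing $T_o=\sum_j\ell(x^o,z_j)$.

### 3.2 From compression to prices

Fix an exponent $\alpha\in[0,1)$ and a scale $m\in\{1,\dots,s\}$. Each step is priced by one of the formulas below. Here $o$ is the realized outcome and $\nu$ is a probability vector on the outcomes, with infinite price if $\nu_o=0$. The formula and $\nu$ may depend on earlier outcomes.

**(a) Any step:**
$$w=\ln(1/\nu_o).$$

**(b) A comparison:**
$$w=\exp\Big(-\frac{\alpha T^2}{2m}\Big).$$

**(c) A selection:**
$$w=2\ln\sum_{u=1}^k\frac{\nu_u}{\nu_o}\exp\Big(-\sqrt{\alpha/m}\,(T_u-T_o)\Big).$$

**(d) A comparison with $\theta=0$, when $m=s$ and $\alpha>0$:**
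$$w=\exp\Big(-\frac{\alpha T^2}{2V}\Big),\qquad V=\max\Big\{8\sum_j|f(z_j)|,\ \frac{90}{\alpha}\Big\}.$$

The *total price* $W$ is the sum of the prices along the run. The evaluator can compute it from $D$, and the optimizer never sees it.

Price (a) is description length. At $m=s$, price (b) equals $p^\alpha$, where $p=e^{-s\Delta^2/2}$ is the Hoeffding $p$-value that one would report if adaptivity were ignored. Price (c) is at most twice price (a). For uniform $\nu$, it replaces the branching factor by a soft count of the candidates close to the winner. Price (d) suits similar models: for 0–1 losses, it measures the margin against the number of examples on which the two losses differ.

## 4 Theoretical Analysis

Proofs are in the appendices.

### 4.1 Overfitting bounds

**Theorem 1 (Only close calls count).** Consider any run, priced as in Section 3.2.

(i) Let $m=s$, and suppose that $\Pr(\Gamma(x)>\epsilon)\le\delta_{1,\epsilon}$ for every fixed $x$. Then, for every $K$,
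$$\Pr\big(\Gamma(\widehat x)>\epsilon,\ W\le K\big)\le e^{K}\,\delta_{1,\epsilon}^{\,1-\alpha},\tag{2}$$
$$\Pr\big(\max_i\Gamma(x_i)>\epsilon,\ W\le K\big)\le e^{K}\,(b\,\delta_{1,\epsilon})^{1-\alpha}.\tag{3}$$

(ii) Let $\alpha=1/2$. For every scale $m\le s$,
$$\mathbb E\exp\Big(\frac m2\,\Gamma(\widehat x)^2-W\Big)\le 2^{1/4}.\tag{4}$$

To recover Theorem 1 of [1], take $\alpha=0$ and price (a). Let $\nu_o$ be proportional to the number of attainable traces that continue with $o$. Then $e^W$ is the total number of attainable traces, and (2) and (3) become their two inequalities.

From now on $\alpha=1/2$, and $W_m$ denotes the total price at scale $m$. For a run of comparisons with statistics $T_i$, price (b) gives
$$W_m=\sum_i e^{-T_i^2/(4m)}.\tag{5}$$

**Corollary 1.** Fix $m\le s$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
$$\Gamma(\widehat x)\le\sqrt{\frac{2\,(W_m+\ln(2/\delta))}{m}}.\tag{6}$$
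Also, $\mathbb E\,\Gamma(\widehat x)^2\le(2\,\mathbb EW_m+1)/m$. In the case (5), $W_m\le K_m+1$, where $K_m$ counts the comparisons with $|T_i|\le2\sqrt{m\ln b}$.

At $m=s$, the gap is thus $O(\sqrt{(K_s+1)/s})$ at fixed confidence. Only comparisons with $|\Delta_i|\le2\sqrt{(\ln b)/s}$ are counted, and this cutoff does not grow with $K_s$. Smaller scales give a guarantee even when all margins are below $1/\sqrt s$.

With $\ln(2sb/\delta)$ in place of $\ln(2/\delta)$, a union bound makes (6) hold for all scales and all truncations of the run at once. The evaluator may then choose $m$ after seeing the data, and may halt the run when its price reaches a limit.

**Corollary 2 (Elitist algorithms).** Suppose each step compares a challenger with the incumbent and keeps the better one, as in the $(1+1)$ evolution strategy. Let $A_m$ count the *accepted* challengers that won by $|T_i|<2\sqrt{2m}\,\ln b$. Then (6) holds with $W_m$ replaced by $2+2A_m\ln(1+b)$.

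Sparse encodings [2, 3] charge for every acceptance. Corollary 2 charges only for narrow ones.

**Other BBO algorithms.** Differential evolution and particle swarm optimization are sequences of comparisons. A generation of a $(1,\lambda)$ strategy is one selection. The ranking of the best $\mu$ candidates in CMA-ES is a sequence of $\mu$ selections. For the best of $r$ independent runs, apply (6) to each run with $\delta/r$. Since all bounds hold for every seed, they also hold for a random seed independent of $D$.

### 4.2 Optimality

The next theorem matches the second-moment bound of Corollary 1.

**Theorem 2 (Tightness at every scale).** Let $K\le m\le s$, with $K$ odd. There are a distribution, a loss and a run of comparisons such that, with $W_m$ as in (5),
$$\mathbb EW_m\le51K\qquad\text{and}\qquad \mathbb E\,\Gamma(\widehat x)\ge\frac1{12}\sqrt{\frac Km}.$$

One may ask whether the Gaussian weight in (5) can be replaced by a smaller one, such as a hard cutoff. Call a non-increasing function $w:[0,\infty)\to[0,1]$ *valid* if there is a constant $C$ with the following property. For every $s$, distribution, loss, run of comparisons and $\delta\in(0,1)$, with probability at least $1-\delta$,
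$$s\,\Gamma(\widehat x)^2\le C\Big(\sum_i w\big(|T_i|/\sqrt s\big)+\ln\frac2\delta\Big).$$
Bound (1) shows that $w\equiv1$ is valid.

**Theorem 3 (All valid prices).** A non-increasing $w:[0,\infty)\to[0,1]$ is valid if and only if there is $\eta>0$ such that $w(y)\ge\eta\,e^{-y^2/\eta}$ for all $y\ge0$.

### 4.3 Robustness to extraction attacks

The proof of Theorem 1 applies to anything computed from the trace.

**Corollary 3.** Suppose an attacker sees the seed and the trace.

(i) For any membership test $g$ with values in $[0,1]$ that the attacker builds, the advantage $|\frac1s\sum_jg(z_j)-Pg|$ satisfies (6).

(ii) If each fixed guess about $D$ is correct with probability at most $q$, then $\Pr(\text{the attacker's guess is correct},\ W_s\le K)\le e^K\sqrt q$.

These guarantees are averages over the sampling of $D$. They are not differential privacy.

## 5 Numerical Application

**A large A/B test.** Take $s=10^6$ and $b=10^6$. Consider the event that all but 2,500 comparisons are decided by at least one percentage point. Each of those decisive comparisons costs at most $e^{-25}$, so $W_s\le2501$. By (2) and Hoeffding's inequality, the probability that this event occurs with a gap above $5.01\%$ is less than $2\cdot10^{-4}$. At that accuracy, (1) is vacuous from $b=7{,}242$ onward. Here the margins treated as decisive are five times smaller than the certified gap.

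**Dependence on dataset size.** Suppose the mutations spread the empirical differences over a range $\tau$, in the sense that $\Pr(|\Delta_i|\le u)\le u/\tau$ for all $i$ and all $u\ge1/\sqrt s$. Summation by parts gives
$$\mathbb E\,e^{-s\Delta_i^2/4}\le\frac1{\tau\sqrt s}\sum_{r\ge0}e^{-r^2/4}\le\frac{2.5}{\tau\sqrt s}.$$
By Corollary 1, the permissible budget then exceeds that of (1) by a factor of order $\tau\sqrt s$.

**GSM8K.** For $m=s=7{,}473$, price (b) is about $0.83$ at a margin of one percentage point and $0.009$ at five points. The margins of the runs in [1] are not reported, and we ran no experiments, so we claim no numerical gain for those runs.

## 6 Conclusion

The overfitting of a comparison-based optimizer is controlled by a Gaussian-weighted count of its close calls, whatever its budget. The count can be read off the run, and both the rate and the Gaussian shape are optimal up to constants. The gain over (1) requires independent examples and comparisons of bounded averages. It disappears when most comparisons are close, and Theorem 2 shows that close calls must be paid for.

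## Appendix A. Proof of Theorem 1

Imagine an observer who knows $P$, sees only the trace, and predicts each outcome from a current distribution $Q$. A well-predicted outcome is cheap to encode. A surprising outcome with a wide margin lets the observer tilt $Q$ toward the data, and the gain in likelihood pays for the surprise. The definition below makes this precise.

### A.1 Covered prices compose

For a distribution $Q$ and a bounded function $\phi$, let $Q_\phi$ have density $e^\phi/Qe^\phi$ with respect to $Q$. The density of $Q_\phi^{s}$ with respect to $Q^{s}$ is
$$R_{Q,\phi}(D)=\prod_{j=1}^s\frac{e^{\phi(z_j)}}{Qe^\phi}.$$
If $|f|\le B$, Hoeffding's lemma gives, for all real $t$,
$$\ln R_{Q,tf}\ge t\Big(\sum_jf(z_j)-sQf\Big)-\frac{st^2B^2}2.\tag{7}$$

**Definition.** The price $w$ of a step is *covered* if, for every $Q$, there is a finite list of entries $(o_l,\pi_l,\phi_l)$ with the following properties. The weights satisfy $\pi_l\ge0$ and $\sum_l\pi_l\le1$. For every dataset $D$, some entry has $o_l$ equal to the outcome on $D$ and
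$$e^{-w(D)}\le\pi_l\,R_{Q,\phi_l}(D)^\alpha .$$

**Lemma 1.** Suppose every price in a run is covered. For any nonnegative functions $F_v(D)$ indexed by complete traces $v$,
$$\mathbb E\big[e^{-W}F_{c(D)}(D)^{1-\alpha}\big]\le\max_v(\mathbb EF_v)^{1-\alpha}.$$

*Proof.* We build a list of triples (partial trace, weight, distribution), starting from $(\emptyset,1,P)$. Take a triple $(v,\pi,Q)$ at which the run does not stop. Replace it by the triples $(vo_l,\pi\pi_l,Q_{\phi_l})$, using the covering list for $Q$ and the step performed after $v$.

This process ends with a finite list $(v_l,\pi_l,Q_l)$ of total weight at most 1, which does not depend on $D$. Let $R_l$ be the product of the likelihood ratios along the branch leading to entry $l$. It is the density of $Q_l^s$ with respect to $P^s$, so $\mathbb ER_l=1$.

For a given $D$, follow at each step an entry that covers $D$, and multiply the inequalities. This gives an $l$ with $v_l=c(D)$ and $e^{-W}\le\pi_lR_l(D)^\alpha$. By Hölder's inequality,
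$$\mathbb E\big[e^{-W}F_{c(D)}^{1-\alpha}\big]\le\sum_l\pi_l\,\mathbb E\big[R_l^\alpha F_{v_l}^{1-\alpha}\big]\le\sum_l\pi_l(\mathbb EF_{v_l})^{1-\alpha}.\qquad\square$$

### A.2 A one-dimensional inequality

**Lemma 2.** Let $\psi(y)=e^{-y^2/2}$. For every real $\mu$ there are $\pi_\pm>0$ and real $\lambda_\pm$ such that $\pi_++\pi_-\le1-0.01\,\psi(\mu)$ and
$$e^{-\psi(y)}\le\pi_\pm\exp\big(\lambda_\pm(y-\mu)-\lambda_\pm^2/2\big)\qquad\text{whenever }\pm y\ge0 .$$

*Proof.* By symmetry, assume $\mu\ge0$. Call $(\beta,\lambda)$ a *minorant* if $\beta-\lambda y\le\psi(y)$ for all $y\ge0$. Any minorant gives the required inequality on either side, with
$$\lambda_\pm=\pm\lambda,\qquad\pi_\pm=\exp(-\beta\pm\lambda\mu+\lambda^2/2).$$

The tangent to $\psi$ at $y_0$ has $\beta=(1+y_0^2)\psi(y_0)$ and $\lambda=y_0\psi(y_0)$. It is a minorant when $y_0\ge1.6$. Indeed, it lies below $\psi$ on $[1,\infty)$ by convexity. It lies below $\psi$ at 0, because $\beta$ decreases in $y_0\geq1$ and equals $0.9898\ldots$ at $1.6$. Concavity of $\psi$ then handles $[0,1]$.

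At $y_0=1.6$ the slope is $\lambda=0.4448\ldots$. Hence $(0.989,\lambda)$ is a minorant for every $\lambda\ge0.445$. There are three cases.

- If $\mu\le1.4$, use $(0.989,0.445)$ on both sides. Then $\pi_++\pi_-\le2e^{-0.8899}\cosh(0.623)<0.99$.
- If $1.4<\mu\le1.6$, use $(0.989,0.445)$ for $+$ and $(0.989,\mu)$ for $-$. Then $\pi_+\le e^{-0.1779}<0.84$ and $\pi_-=e^{-0.989}\psi(\mu)<0.14$.
- If $\mu>1.6$, put $p=\psi(\mu)$. The minorant $(0.989,\mu)$ gives $\pi_-\le0.372p$. The tangent at $\mu$ gives $\pi_+=\exp(-p+\mu^2p^2/2)$. Since $\mu^2p/2\le1/e$, we have $\pi_+\le e^{-0.63p}\le1-0.43p$. $\square$

### A.3 The four prices are covered

**Lemma 3.** At scale $m=s$, prices (a)–(d) are covered. For (c), this remains true if a constant, possibly depending on $u$, is added to each total $T_u$.

*Proof.* **(a)** Use the entries $(o,\nu_o,0)$. When $\alpha=0$, prices (b) and (c) are at least a price of type (a). So assume $\alpha>0$ below.

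**(b)** Put $y=\sqrt{\alpha/s}\,T$ and $\mu=\sqrt{\alpha/s}\,(sQf-\theta)$. The price is $\psi(y)$. With $t=\lambda/\sqrt{\alpha s}$, inequality (7) reads
$$\alpha\ln R_{Q,tf}\ge\lambda(y-\mu)-\lambda^2/2 .$$
Lemma 2 now supplies one entry for each sign. Both entries are valid at $y=0$, so ties may be broken arbitrarily.

**(c)** Outcomes with $\nu_o=0$ get weight zero and can be ignored. Put $\kappa=\sqrt{\alpha/s}$ and
$$\sigma_o(T)=\frac{\nu_oe^{-\kappa T_o}}{\sum_u\nu_ue^{-\kappa T_u}},$$
so that $e^{-w}=\sigma_o(T)^2$. Let $q_o$ be the value of $\sigma_o$ at the mean of $(T_1,\dots,T_k)$ under $Q^s$. Define
$$f_o=\sum_uq_u\,\ell(x^u,\cdot)-\ell(x^o,\cdot),\qquad\text{so that }|f_o|\le1-q_o .$$
The function $\ln\sigma_o$ is concave, so it lies below its tangent at that mean:
$$\ln\sigma_o(T)\le\ln q_o+\kappa\Big(\sum_jf_o(z_j)-sQf_o\Big).$$
Apply (7) to $\phi_o=(2\kappa/\alpha)f_o$. This gives
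$$e^{-w}\le q_o^2\,e^{2(1-q_o)^2}R_{Q,\phi_o}^\alpha\le q_oR_{Q,\phi_o}^\alpha,$$
where we used $\ln(1/q)\ge2(1-q)^2$, a case of Pinsker's inequality. The entries $(o,q_o,\phi_o)$ have total weight 1.

**(d)** Let $f^+$ and $f^-$ be the positive and negative parts of $f$. Put
$$d=\sum_j|f(z_j)|,\qquad M(t)=s\,(e^tQf^++e^{-t}Qf^-),\qquad n=\max\{M(0),45/\alpha\}.$$
By convexity, $e^{tf+r|f|}\le1+f^+(e^{r+t}-1)+f^-(e^{r-t}-1)$. Hence, for all real $t$ and $r$,
$$\ln R_{Q,\,tf+r|f|}\ge tT+rd-e^rM(t)+M(0).\tag{8}$$

First consider datasets with $d\le2n$. Choose $r=-\ln\max\{1,M(t)/(2n)\}$. The right side of (8) is then at least $tT-\Psi(t)$, where $\Psi(t)=G(M(t))-M(0)$ and
$$G(x)=\begin{cases}x,&x\le2n,\\2n\,(1+\ln(x/2n)),&x>2n.\end{cases}$$
The function $G$ is concave and continuously differentiable, and $M''=M$. Thus $\Psi''\le G'(M)M\le2n$, except at finitely many points. Also $\Psi(0)=0$ and $\Psi'(0)=sQf$. Therefore
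$$\ln R_{Q,\,tf+r|f|}\ge t(T-sQf)-nt^2 .$$

This is (7) with $2n$ in place of $sB^2$. As in part (b), two entries cover the price $\exp(-\alpha T^2/(4n))$ on $\{d\le2n\}$. Here $\mu^2=\alpha(sQf)^2/(2n)\le\alpha n/2$, so their total weight is at most $1-0.01e^{-\alpha n/4}$. They also cover price (d) on these datasets whenever $V\ge2n$. This holds if $d\ge n/4$ or $n=45/\alpha$.

Two cases remain. In both, we use (8) with $t=0$.

- If $d>2n$, take $r=\ln2$. Then $\ln R\ge(2\ln2-1)n\ge0.386n$.
- If $d<n/4$ and $n=M(0)$, take $r=-\ln4$. Then $\ln R\ge(3-\ln4)n/4\ge0.386n$.

Add four entries, one for each of these two tilts and each sign, with weight $e^{-0.386\alpha n}$ each. They cover the remaining cases because $e^{-w}\le1$. Finally, $\alpha n\ge45$ gives $4e^{-0.386\alpha n}\le0.01e^{-\alpha n/4}$, so the total weight is at most 1. $\square$

### A.4 End of the proof

**Part (i).** Let $\widehat x_v$ be the recommendation after trace $v$. By Lemma 3, Lemma 1 applies. Take $F_v=\mathbf 1\{\Gamma(\widehat x_v)>\epsilon\}$ to obtain
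$$\mathbb E\big[e^{-W}\mathbf 1\{\Gamma(\widehat x)>\epsilon\}\big]\le\delta_{1,\epsilon}^{1-\alpha}.$$
This implies (2). For (3), let $F_v$ indicate that some model proposed along $v$ has gap above $\epsilon$. Then $\mathbb EF_v\le b\,\delta_{1,\epsilon}$.

**Part (ii).** Fix a set $I$ of $m$ indices and condition on the examples outside $I$. The run becomes a run on $m$ independent examples. The fixed examples shift the threshold of each comparison and add constants to the totals of each selection. The values of $T$ and $T_u$ do not change.

The prices at scale $m$ are therefore covered for this smaller sample, by Lemma 3 with $m$ in place of $s$. Price (d) occurs only when $m=s$, in which case no example is fixed.

Let
$$g_{I,v}=\frac1m\sum_{j\in I}\ell(\widehat x_v,z_j)-L(\widehat x_v).$$
For fixed $v$, Hoeffding's lemma gives $\mathbb Ee^{tg_{I,v}}\le e^{t^2/(8m)}$. If $\xi$ is an independent standard Gaussian, then
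$$\mathbb Ee^{mg_{I,v}^2}=\mathbb Ee^{\sqrt{2m}\,\xi g_{I,v}}\le\mathbb Ee^{\xi^2/4}=\sqrt2 .$$
Apply Lemma 1 with $F_v=e^{mg_{I,v}^2}$ and $\alpha=1/2$, and remove the conditioning:
$$\mathbb E\exp\Big(\frac m2\,g_{I,c(D)}^2-W\Big)\le2^{1/4}.$$
Neither $W$ nor $c(D)$ depends on $I$. The average of $g_{I,c(D)}$ over all $I$ is $\widehat L(\widehat x)-L(\widehat x)$. Averaging over $I$ and applying Jensen's inequality gives (4). $\square$

## Appendix B. Proofs of the Corollaries

**Corollary 1.** Markov's inequality applied to (4) gives (6). Jensen's inequality applied to (4) gives the second-moment bound. A comparison with $|T_i|>2\sqrt{m\ln b}$ costs at most $1/b$, so $W_m\le K_m+1$. $\square$

**Corollary 2.** Use price (c), with the challenger's weight $\nu$ equal to $1/b$ times the incumbent's. A rejection costs at most $2\ln(1+1/b)\le2/b$. An acceptance costs $2\ln(1+be^{-|T_i|/\sqrt{2m}})$. This is always at most $2\ln(1+b)$, and it is at most $2/b$ when $|T_i|\ge2\sqrt{2m}\ln b$. $\square$

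**Corollary 3.** The proof of Theorem 1(ii) uses only that $\ell(\widehat x_v,\cdot)$ is a $[0,1]$-valued function determined by $v$. This gives (i). For (ii), apply Lemma 1 with $F_v$ the indicator that the guess made after $v$ is correct. Any randomness of the attacker can be included in the seed. $\square$

## Appendix C. Proof of Theorem 2

**Choice of a threshold.** Let $X\sim\mathrm{Bin}(s,1/2)$, $h_j=\Pr(X=j)$ and $G_j=\Pr(X\ge j)$. Put $\eta_j=\mathbb E[2X/s-1\mid X\ge j]$. Summing the identity $(2k-s)h_k=kh_k-(k+1)h_{k+1}$ over $k\ge j$ gives
$$\eta_j=\frac{jh_j}{sG_j}=\frac{(s-j+1)h_{j-1}}{sG_j}.\tag{9}$$
Let $\varepsilon=1/(4\sqrt m)$, and let $J$ be the first index with $\eta_J\ge\varepsilon$. Since $\eta_0=0$ and $\eta_s=1$, we have $1\le J\le s$.

For $1\le j<J$, we have $2j/s-1\le\eta_j<1/4$, so $s-j+1>3s/8$. By (9),
$$G_{j-1}/G_j=1+h_{j-1}/G_j\le1+1/\sqrt m .$$
We also have $G_{J-1}\le2G_J$. If $J-1<s/2$, this holds because $G_J\ge1/2$. Otherwise (9) gives $h_{J-1}/G_{J-1}\le2\varepsilon\le1/2$. Together these bounds give
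$$\Pr(X\ge J-u)\le2e^{u/\sqrt m}G_J\qquad\text{for all }u\ge0.\tag{10}$$

**The run.** An example $z$ is an infinite sequence of independent fair bits $z(t)$. Model $t$ has loss $1-z(t)$. For $t=1,2,\dots$, compare model $t$ with a reference model of constant loss $1-J/s$. The statistic is $T_t=X_t-J$, where the $X_t=\sum_jz_j(t)$ are independent copies of $X$.

Call $t$ a success if $X_t\ge J$, and stop after $K$ successes. Recommend the model whose loss on $z$ is 0 if the majority of the $K$ successful bits of $z$ is 1, and is 1 otherwise. We first analyze this run without a bound on its length.

**Its price.** Split according to $r=\lfloor|X-J|/\sqrt m\rfloor$. By (10),
$$\mathbb Ee^{-(X-J)^2/(4m)}\le2G_J\sum_{r\ge0}e^{r+1-r^2/4}\le51\,G_J .$$
The expected number of steps is $K/G_J$. Wald's identity gives $\mathbb EW_m\le51K$.

**Its gap.** The true loss of the recommendation is $1/2$. Given the success times, the $K$ successful bits of any one training example are independent. Each equals 1 with probability $(1+\eta_J)/2$.

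Write $K=2k+1$. Let $F(\eta)$ be the probability of a majority of ones when each bit equals 1 with probability $(1+\eta)/2$. The function $F$ is increasing, and $F(0)=1/2$. We have $\binom{2k}k4^{-k}\ge1/\sqrt{2K}$ and $k\varepsilon^2\le1/32$. So, for $0\le\eta\le\varepsilon$,
$$F'(\eta)=\frac K2\binom{2k}k4^{-k}(1-\eta^2)^k\ge\frac{31}{32}\cdot\frac{\sqrt K}{2\sqrt2}.$$
Hence
$$\mathbb E\big[L(\widehat x)-\widehat L(\widehat x)\big]\ge F(\varepsilon)-\tfrac12\ge0.085\sqrt{K/m}.$$

Finally, truncate the run after $b$ steps. This can only lower the price, and it changes the recommendation with probability tending to 0 as $b\to\infty$. Since $0.085>1/12$, a finite $b$ suffices. $\square$

## Appendix D. Proof of Theorem 3

**Sufficiency.** Suppose $w(y)\ge\eta e^{-y^2/\eta}$, which forces $\eta\le1$. Put $m=\lfloor\eta s/4\rfloor$ and $C=16/\eta^2$. If $m=0$, then $s\Gamma^2\le s<4/\eta\le C\ln2$. Otherwise $m\ge\eta s/8$ and $e^{-T^2/(4m)}\le w(|T|/\sqrt s)/\eta$, so (6) gives the claim.

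**Necessity.** Suppose no such $\eta$ exists. Then for each integer $n\ge1$ there is $y_n\ge n$ with $w(y_n)\le e^{-ny_n^2}$. Indeed, if this failed for some $n$, monotonicity of $w$ would show that $\eta=e^{-n^3}$ works.

Fix an integer $\rho\ge3$, put $s=\lceil(2\rho y_n)^2\rceil$, and let $n\to\infty$. Let $P$ be uniform on $\{1,\dots,\rho s\}$, and allow every $[0,1]$-valued function as the loss of a model. The run below learns a short hash of the dataset, and then finds the dataset by exhaustive search with wide margins.

*Candidates.* A candidate is a multiset $U$ of $s$ points. There are at most $(e(\rho+1))^s$ candidates, and one of them, $U^*$, is the dataset. Let $\mathrm{out}(U)$ be the number of indices $j$ with $z_j\notin U$. Call $U$ *near* if $\mathrm{out}(U)\le s/\rho$.

The expected number of repeated draws in $D$ is at most $s/(2\rho)$. By McDiarmid's inequality, with probability $1-o(1)$ the dataset has at least $s-s/\rho$ distinct points. On this event, a near candidate is specified by a set of at most $s/\rho$ distinct data points that it omits, together with a multiset of at most $2s/\rho$ further points. The number of near candidates is therefore at most
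$$(e\rho)^{s/\rho}(e\rho^2)^{2s/\rho}\le\exp(8s\ln\rho/\rho).$$

*First phase.* Let $H=\lceil\exp(9s\ln\rho/\rho)\rceil$. The seed assigns to each point $z$ an independent uniform label $\xi(z)\in\{0,\dots,H-1\}$. Compare the model with loss $\xi/H$ against models of constant loss. Bisection finds $\sum_j\xi(z_j)$ in at most $\lceil\log_2(sH)\rceil$ comparisons.

Discard all candidates with a different label sum. Given $D$, each $U\ne U^*$ survives with probability at most $1/H$. So, with probability $1-o(1)$, the only near survivor is $U^*$. By averaging, we can fix a seed for which this holds with probability $1-o(1)$ over $D$. We work on that event.

*Second phase.* Go through the survivors in a fixed order. For each $U$, compare the model with loss $\mathbf 1\{z\notin U\}$ against the constant loss $1/(2s)$. The statistic is $T=\mathrm{out}(U)-1/2$. Stop at the first negative value and recommend that model.

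The run stops at $U^*$. Thus $\widehat L(\widehat x)=0$ and $L(\widehat x)\ge1-1/\rho\ge2/3$.

Every earlier comparison in this phase has $T\ge s/(2\rho)$, hence $T/\sqrt s\ge y_n$. Together these comparisons contribute at most
$$(e(\rho+1))^s\,e^{-ny_n^2}=o(1)$$
to the sum of weights, because $s=O(y_n^2)$ for fixed $\rho$. Each remaining comparison contributes at most 1. For large $n$,
$$\sum_iw\big(|T_i|/\sqrt s\big)\le\log_2(sH)+3\le14s\ln\rho/\rho .$$

If $w$ were valid with constant $C$, then taking $\delta=1/2$ would give
$$\frac{4s}9\le C\Big(\frac{14s\ln\rho}\rho+\ln4\Big)$$
for all large $n$. This is false once $\rho$ is large enough in terms of $C$. $\square$
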